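# Dataset-Sized Decoder State: The Cache–Update Frontier for Unlearning in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridge regression, a cache the size of one Hessian answers every value-exposing deletion request, however large the training set. We show that no such cache exists for ReLU networks trained by stochastic gradient descent (SGD). A decoder holds the exact deployed weights and $M$ further bits fixed before the request. It then receives one deleted record and a $B$-bit update, and must approximate retraining from the same initialization and data order. Consider a two-layer ReLU network of any fixed width, trained for one pass on $n$ Gaussian examples in dimension $d$ with step size $\Theta(1/d)$. Every protocol with sufficiently small constant error satisfies $M+nB\ge c\,nd$, for all $4d\le n\le e^{cd}$. Quantizing the $n$ leave-one-out networks separately matches this bound up to a constant factor. The converse is average case, permits unlimited computation, and holds even when only test predictions must be reproduced. For weight reconstruction it extends to any fixed depth, with all layers trained, provided the weights stay bounded and one first-layer unit stays live. We make no claim about multiple epochs, growing width, or leading constants.

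## 1 Introduction

Remove one example from the training stream of a neural network and train again with the same seed. Doing this for each example produces $n$ counterfactual networks. A deployed system can store all of them, or it can download the right one when a request arrives. The hope behind second-order unlearning is that a much smaller summary of training determines them all.

Al Ahsan, Shihab, and Swaqeeb [1] made this question quantitative by separating a pre-request cache of $M$ bits from a post-request update of $B$ bits. On their quadratic and ridge families, about $\tfrac12d^2\log_2(1/\varepsilon)$ cached bits remove the need for an update. Their neural experiment behaved differently: a large curvature cache reduced the update only from ten to nine bits per parameter. They left open whether a converse holds for end-to-end neural retraining.

We prove one. For ReLU networks with $\Theta(d)$ parameters trained by one-pass SGD, the frontier at small constant error is

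$$M+nB=\Theta(nd).\tag{1}$$

Either the cache holds a constant number of bits per entry of the training set, or the update holds a constant number of bits per parameter.

> *Reporting tuple, in the sense of [1].* The state is the exact initialization, the exact deployed network, and $M$ arbitrary bits. The request reveals the position and value of one record. Codes have fixed length and are otherwise unrestricted. Distortion is weight error or prediction error against same-seed retraining. The update encoder holds the whole dataset.

There are three results. First, Theorem 3.2 proves the converse in (1) for any fixed architecture in which one first-layer ReLU unit remains regular during training. Second, Theorem 4.1 verifies that hypothesis for two-layer classifiers, extends the converse to predictions, and gives the matching code. Third, Proposition 4.2 isolates the role of the ReLU kink. There are hyperparameters for which (1) holds, while the same network with a smooth activation needs $M=B=0$.

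Sensitivity of training to one example does not imply (1). A set of $n$ well-separated vectors can lie in a subspace of dimension $O(\log n)$, and then $O((n+d)\log n)$ bits describe it to constant accuracy. Our claim concerns the joint law: a constant fraction of the leave-one-out networks each contain $\Omega(d)$ bits that the preceding ones do not reveal.

## 2 Related work

The two-stage interface comes from cache-aided source coding [2] and was applied to retraining in [1]. For strongly convex losses with Lipschitz Hessians, certified unlearning is possible with $O(d^2)$ stored numbers, independently of $n$ [3]. Storage lower bounds are known for combinatorial hypothesis classes [4,5] and for learners such as thresholds [6]. These bounds use constructed datasets, and those that approach the dataset size use requests containing many records. Radić, Singhal, and Sanyal [6] sum the new information in successive retraining targets, and our final step is a continuous version of that chain rule. We know of no earlier dataset-sized bound for single deletions from an SGD-trained network on i.i.d. data.

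Same-seed retraining is also the target of single-model data attribution [7]. Qiao et al. [8] approximate it by storing one parameter-sized vector per record, which is the order in (1). Gunn [9] predicts it to error $\varepsilon$ from $\widetilde O((n+P)/\varepsilon^2)$ stored numbers, where $P$ is the parameter count, under a stability assumption on the training map. For polynomial $n$ and polylogarithmic word length, Theorem 4.1 rules out any sketch with that size and guarantee for the learner studied here.

SGD is stable on smooth convex losses [10] and can be much less stable on nonsmooth ones [11]. Kwok et al. [12] observe that tiny perturbations separate neural training runs. Zhao et al. [13] use the fact that two ReLU gates disagree with probability proportional to their angle to study units that fail to separate. Lemma A.2 starts from the same fact. Its mechanism resembles the splitting of trajectories in rough stochastic flows [14], and we use it only as a tool.

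The step-size scaling is the standard one for high-dimensional online learning [15,16]. Our rank argument borrows near-orthogonality of high-degree Hermite functions from statistical-query lower bounds [17], together with Maurey's sampling lemma [18].

**Operational convention.** The encoder and decoder may share unlimited randomness, independent of the data and initialization, and may use unlimited computation. The cache is any $M$-bit function of the data, initialization, and shared randomness. The $B$-bit update may also depend on the request. Probabilities include the data, the initialization, and a uniform request $q\in[n]$.

## 3 Incompressible targets beyond convexity

Fix integers $m,k$ and a real $\lambda\ge0$. The records $(x_t,y_t)$ are i.i.d., with $x_t\sim\mathcal N(0,I_d)$. The label is any function of $P_Tx_t$ and independent noise $\omega_t$, where $P_T$ projects onto a public $k$-dimensional subspace $T$.

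A training state $\theta=(W,\phi)$ consists of first-layer weights $W\in\mathbb R^{d\times m}$ and a vector $\phi$ of all other variables. The entries of $W_0$ are i.i.d. $\mathcal N(0,1/d)$, and $W_0$, $\phi_0$, and the data are independent. With $\mu=1-\lambda/d$, training follows

$$W_t=\mu W_{t-1}-\frac1d\,x_t\,G(W_{t-1}^\top x_t,y_t,\phi_{t-1})^\top,\qquad \phi_t=\Phi(W_{t-1}^\top x_t,y_t,\phi_{t-1}).\tag{2}$$

SGD with step size $\gamma/d$ and weight decay has this form for every network with a fully connected first layer. In that case $G$ is $\gamma$ times the gradient of the loss in the first-layer preactivations.

Deleting record $q$ skips its slot, as in the neural audit of [1]. Thus $\theta^q_t=\theta_t$ for $t<q$, $\theta^q_q=\theta_{q-1}$, and $\theta^q_t$ follows (2) for $t>q$.

Write $w$ for the first column of $W$. Its *signal* $s_\theta(x,y)$ is the first coordinate $G_1(W^\top x,y,\phi)$.

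**Definition 3.1 (Regular state).** Fix $K\ge1$. A state is *regular* if the following hold.

- **(R1)** $\|w\|\ge1/K$, $\|W\|_F\le K$, and $|s_\theta|\le K$.
- **(R2)** $s_\theta(x,y)=0$ whenever $w^\top x\le0$. For a fresh record and almost every $u\in(0,1)$,
$$\Pr\big(|s_\theta(x,y)|\ge1/K\ \big|\ w^\top x=u\|w\|\big)\ge3/4.$$
- **(R3)** For each $y$ there are at most $K$ affine functions on $\mathbb R^m$ such that $G_1(\cdot,y,\phi)$ is $K$-Lipschitz on every set where their signs are constant.

Condition (R3) and the upper bounds in (R1) hold for any fixed ReLU architecture with bounded weights and cross-entropy loss. The remaining conditions say that the first unit is a bias-free ReLU that has not died. By (R2), every regular state satisfies

$$\Pr(|s_\theta(x,y)|\ge1/K)\ge1/4.\tag{3}$$

Let $\mathcal E$ be the event that all states $\theta_t$ and $\theta^q_t$, for $0\le t\le n$ and $q\in[n]$, are regular. A protocol is *$\varepsilon$-accurate* if its output satisfies $\Pr(\|\widehat w-w^q_n\|>\varepsilon)\le\varepsilon$. Only one unit has to be reconstructed.

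**Theorem 3.2 (End-to-end neural converse).** There are $c,\varepsilon_1,d_0>0$, depending only on $(m,k,\lambda,K)$, with the following property. If $d\ge d_0$, $4d\le n\le e^{cd}$, and $\Pr(\mathcal E)\ge1/K$, then every $\varepsilon_1$-accurate protocol satisfies

$$M+nB\ge c\,nd.$$

The bound persists if the decoder also receives the exact checkpoints $\theta_{3d},\theta_{6d},\dots$ free of charge.

In particular, every cache of at most $cnd/2$ bits leaves $B\ge cd/2$. A dense Hessian stored at $b$ bits per entry is such a cache once $n$ exceeds a constant multiple of $bd$. So is the collection of all derivative tensors up to a fixed order $j$, once $n$ exceeds a constant multiple of $bd^{j-1}$.

The proof has three steps.

1. Suppose a component of $w$ of length $\beta$ points in a direction the decoder cannot know. After $d$ or more further steps, the weight can be guessed to small constant error only with probability exponentially small in $\beta d$. This remains true given all later records (Lemma A.3).
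2. One deletion hides a component of length about $d^{-1/2}$. The resulting exponent $\sqrt d$ prevents sparse approximation of one retrained unit by the others. The ReLU nonlinearity turns this into $\Omega(d)$ robustly independent retrained units per block of $3d$ records (Lemmas B.1–B.3).
3. Each of these units now has a hidden component of constant length, even given the preceding ones. Applying the first step again gives $\Omega(d)$ bits per unit, and hence $\Omega(d^2)$ bits per block.

Each block therefore contributes as much information as an entire Hessian. Later training does not remove it, even with weight decay.

## 4 Two-layer realization and a smooth control

Consider

$$f(x)=\sum_{j=1}^m a_j\max\{w_j^\top x,0\}$$

with labels in $\{\pm1\}$ and logistic loss. Train $W$ by (2), with step size $\gamma/d$ and $\lambda>0$. The output weights may follow any rule of the form (2) that keeps $1/2\le|a_j|\le2$ at all times. Frozen output weights and projected SGD are both allowed.

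Let $f^q$ be the retrained network. A protocol is *$\varepsilon$-predictive* if it outputs a function $\widehat f$, not necessarily a network, such that $\Pr(|\widehat f(x)-f^q(x)|>\varepsilon)\le\varepsilon$ for a fresh input $x$.

**Theorem 4.1 (Two-layer cache–update frontier).** Fix $m,k$ and $\gamma,\lambda>0$. There are $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, $d\ge d_0(\varepsilon)$, $4d\le n\le e^{cd}$, and every label rule.

(a) Every protocol that is $\varepsilon$-accurate or $\varepsilon$-predictive satisfies $M+nB\ge c\,nd$.

(b) If $M+nB\ge C\,nd\log(1/\varepsilon)$, some protocol is $\varepsilon$-predictive and recovers all weights to error $\varepsilon$ with probability at least $1-\varepsilon$.

The code in (b) quantizes each retrained network separately and divides its index between cache and update. At fixed accuracy, exploiting relations among the retrained networks saves at most a constant factor.

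**Proposition 4.2 (Smooth control).** Replace ReLU by softplus and freeze the output weights. For every $\lambda>0$, all sufficiently small $\gamma>0$, and all large $d$,

$$\mathbb E\|W^q_n-W_n\|_F^2\le C/d\qquad\text{for all }q\le n.$$

Hence, for every fixed $\varepsilon$ and large $d$, returning the deployed weights is $\varepsilon$-accurate with $M=B=0$.

Theorem 4.1 applies at these same values of $\gamma$ and $\lambda$.

## 5 Discussion, Limitations, and Conclusion

For ridge regression, the state needed for deletion stops growing once it contains the sufficient statistics. For the ReLU learners above, it grows at $\Theta(d)$ bits per record over exponentially long horizons. This happens on unweighted i.i.d. data, for single deletions, and at constant error.

The proof uses Gaussian inputs, one pass, batch size one, fixed width, and step size of order $1/d$. Its constants are far from practical, so it does not predict the measured packet sizes in [1]. For deep networks, regularity is a hypothesis. The frontier is determined up to constant factors at fixed error, and we do not determine its dependence on $\varepsilon$.

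The target is retraining with fixed randomness. The converse therefore constrains any certification method that first approximates that target to small error and then adds noise. It does not constrain a redesigned learner, or a guarantee that compares distributions over a secret seed.

**AI use disclosure.** This paper was written by an AI system. It contains no experiments, and its proofs have not been machine checked.

## Appendix A. Dynamical lemmas

Throughout, $d$ is large and logarithms are natural. Unnumbered constants $c,C>0$ depend only on the fixed parameters and may change between lines. We write $\operatorname{vol}(Z)=\det(Z^\top Z)^{1/2}$, $\|\cdot\|_*$ for the nuclear norm, and $P_V^\perp$ for projection onto $V^\perp$.

Besides chi-square tail bounds and Azuma's inequality, we use two cited facts.

- The singular values of a standard Gaussian $p\times j$ matrix, with $p\ge j$, lie within $\sqrt j+t$ of $\sqrt p$ except with probability $2e^{-t^2/2}$ [19].
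- A point in the convex hull of vectors of norm at most $\Lambda$ is within $\Lambda/\sqrt j$ of an average of $j$ of them, with repetition allowed [18].

**Lemma A.1 (Volume under a rank-one update).** Let $Z$ have full column rank. Decompose $x=x_\parallel+x_\perp$ relative to $\operatorname{span}Z$, with $x_\perp\ne0$. For a vector $g$, let $h\in\operatorname{span}Z$ solve $Z^\top h=g$. Then

$$\operatorname{vol}(Z-xg^\top)^2\ge\operatorname{vol}(Z)^2\Big(1+\tfrac12\|h\|^2\|x_\perp\|^2\Big)\exp\Big(-\frac{2\|x_\parallel\|^2}{\|x_\perp\|^2}\Big).$$

*Proof.* Assume $h\neq0$, and put $r=\|h\|$, $\xi=h^\top x/r$, and $N=\|x_\perp\|^2$. We have $Z-xg^\top=(I-xh^\top)Z$. The map $I-xh^\top$ fixes $h^\perp$ and sends $h/r$ to $h/r-rx$. It therefore multiplies squared volume in $\operatorname{span}Z$ by $(1-r\xi)^2+r^2N$.

Minimizing over $r$ gives $(1-r\xi)^2+r^2N/2\ge(1+2\xi^2/N)^{-1}$. The factor is thus at least $(1+r^2N/2)/(1+2\xi^2/N)$. Finally, $|\xi|\le\|x_\parallel\|$. ∎

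**Lemma A.2 (Tail bound for two units).** There is a constant $\alpha\in(0,1]$ with the following property. Let $w_t,w'_t$ be two first-layer units, in one run or in two runs. Suppose they are trained on the same records during $(\tau,\tau']$, from states independent of those records, and that $\tau'-\tau\ge d$. Put $A_t=\operatorname{vol}([w_t,w'_t])$. Call a time *admissible* if both units satisfy (R1) and (R2). For $0<\beta\le1$,

$$\Pr\big(A_\tau\ge\beta,\ \text{all times in }[\tau,\tau']\text{ are admissible},\ A_{\tau'}<\alpha\big)\le C(\tau'-\tau)e^{-c\beta d}.$$

*Proof.* Condition on initial states with $A_\tau\ge\beta$. We may assume that $\beta d$ exceeds a large constant, since otherwise the bound is trivial. First suppose $\tau'-\tau\le2d$.

Call a step from an admissible time a *flip* if the two signals satisfy $|s|\ge1/K$ and $s'=0$. Let $\delta$ be the sine of the angle between the units, so that $\delta\ge A_{t-1}/K^2$. Condition on $w^\top x/\|w\|=u\in(0,\delta/10)$. Then $w'^\top x\le0$ with probability at least $\Pr(\mathcal N(0,1)\le-1/10)>0.45$. By (R2), a flip has conditional probability at least $1/5$. Integrating over $u$ gives

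$$\Pr(\text{flip at }t\mid\text{past})\ge cA_{t-1}.\tag{4}$$

Apply Lemma A.1 with $Z=\mu[w,w']$ and $g=(s,s')^\top/d$. At a flip, $h\perp w'$ and

$$\|h\|=\frac{|s|\,\|w'\|}{\mu dA_{t-1}}\ge\frac1{K^2dA_{t-1}}.$$

Whenever $\|x_\perp\|^2\ge d/2$, it follows that

$$A_t^2\ge e^{-(8\lambda+4\|x_\parallel\|^2)/d}\Big(A_{t-1}^2+\frac{\mathbf 1\{\text{flip at }t\}}{4K^4d}\Big).\tag{5}$$

The area stays positive almost surely, so the successive values of $\|x_\parallel\|^2$ are i.i.d. $\chi^2_2$. Call the window *typical* up to $t$ if their sum so far is at most $8d$ and every $\|x_\perp\|^2$ so far is at least $d/2$. The whole window is typical except with probability $e^{-cd}$.

Let $J_t$ count flips. While the window is typical, (5) gives

$$A_t^2\ge c(\beta^2+J_t/d).\tag{6}$$

By (4), the next step from an admissible typical time is a flip with probability at least $p_{J_t}$, where $p_j=c_1(\beta+\sqrt{j/d})$. Choose $J_*=\lceil c_2d\rceil$ with $c_2$ so small that

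$$\sum_{j<J_*}\frac1{p_j}\le\frac1{c_1\beta}+\frac{2\sqrt{J_*d}}{c_1}\le\frac d4.$$

Put $\nu=p_0/2$ and consider

$$\exp\Big(\nu(t-\tau)-2\nu\sum_{j<J_t}p_j^{-1}\Big).$$

Stop this process when admissibility or typicality fails, or when $J_t=J_*$. It is a supermartingale, because for $p\ge p_0$,

$$e^\nu\big(1-p(1-e^{-2\nu/p})\big)\le e^\nu(1-\nu)\le1.$$

If it has not stopped by time $\tau'$, its value is at least $e^{\nu d/2}$. This has probability at most $e^{-c_1\beta d/4}$. On the remaining admissible typical event, $J_{\tau'}\ge J_*$, and (6) gives $A_{\tau'}\ge\alpha$ for a constant $\alpha$ independent of $\beta$.

Split a longer interval into windows of lengths in $[d,2d]$. Apply the preceding bound with $\beta$ in the first window and with $\alpha$ in the others, and sum. ∎

Let $\mathcal G$ be a $\sigma$-field and $V$ a $\mathcal G$-measurable subspace. A random state is *hidden outside $V$ given $\mathcal G$* if its conditional law is invariant under $(W,\phi)\mapsto(OW,\phi)$ for every orthogonal $O$ fixing $V$ pointwise.

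We obtain hidden states from a standard symmetry principle. Suppose a compact group preserves the law of $X$, and $Z(X)$ is equivariant. Then the conditional law of $X$ given $Z$ is invariant under the stabilizer of $Z$. To see this, replace $X$ by $OX$ for an independent Haar element $O$. Given $X$ and $OZ(X)$, the element $O$ is uniform on a coset that is invariant under left multiplication by the stabilizer of $OZ(X)$.

The principle applies to (2). Rotating the starting weights and the inputs by a map that fixes $T$ pointwise preserves all labels and preactivations. It therefore rotates every later $W$ and leaves every $\phi$ unchanged.

**Lemma A.3 (Hidden directions remain unpredictable).** Put $\rho=\alpha/(3K)$. Let a state at time $\tau$ be hidden outside $V$ given $\mathcal G$, with $\dim V\le d/2$. Assume that the state and $\mathcal G$ are jointly independent of the later records. Let $\mathcal F$ be generated by $\mathcal G$ and those records.

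Run (2) until $\tau'\ge\tau+d$. For $0<\beta\le1$, let $H$ be the event that $\operatorname{dist}(w_\tau,V)\ge\beta$ and the run is regular throughout $[\tau,\tau']$. Then

$$\mathbb E\sup_{u\in\mathbb R^d}\Pr\big(H,\ \|w_{\tau'}-u\|\le\rho\mid\mathcal F\big)\le C(\tau'-\tau)e^{-c\beta d}.$$

*Proof.* Draw two conditionally independent copies of the starting state given $\mathcal F$. Their conditional law depends only on $\mathcal G$, so the pair is independent of the later records. Run both on those records. The square of the supremum is at most

$$\Pr\big(H,\ H',\ \|w_{\tau'}-w'_{\tau'}\|\le2\rho\mid\mathcal F\big).$$

On this event, $A_{\tau'}\le2\rho K<\alpha$.

When the components of $w_\tau,w'_\tau$ outside $V$ are nonzero, their directions are independent and uniform in $V^\perp$. The sine of their angle is at least $1/2$, except with probability $e^{-cd}$. On $H\cap H'$ this gives

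$$A_\tau=\|w_\tau\|\operatorname{dist}(w'_\tau,\operatorname{span}w_\tau)\ge\beta/(2K).$$

Lemma A.2 now bounds the expected square, and Jensen's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 3.2

Use $n_0=\lfloor(n-d)/(3d)\rfloor\ge n/(7d)$ consecutive blocks of length $3d$, starting at time zero. In a block $(t_0,\tau]$, let $I$ be the first $R=\lfloor\kappa d\rfloor$ slots and $J$ the last $L=\lfloor d/8\rfloor$ slots.

The constant $\kappa\le1/16$ is fixed in Lemma B.3. Until then, constants do not depend on $\kappa$, although the lower threshold on $d$ may. The sets $I$ together contain at least $\kappa n/8$ slots. We write $\operatorname{avg}$ for the average over blocks, and a bar for projection onto $T^\perp$.

### B.1 A deletion hides a small component

Put $V_q=T+\operatorname{span}W_q$. Call slot $q$ *active* if $\operatorname{dist}(w_{q-1},V_q)\ge1/(4K\sqrt d)$.

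**Lemma B.1.** $\operatorname{avg}\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{q\in I:q\text{ active}\}\big]\ge R/(5K)$.

*Proof.* Let $D_t^-=\operatorname{dist}(x_t,V_{t-1})$ and $D_t^+=\operatorname{dist}(x_t,V_t)$. Column operations on $[\bar W_t,\bar x_t]$ give

$$\operatorname{vol}(\bar W_t)D_t^+=\mu^m\operatorname{vol}(\bar W_{t-1})D_t^-.$$

By induction all these quantities are positive almost surely. Taking logarithms and summing,

$$\sum_{t\le n}\log\frac{\|x_t\|}{D_t^+}=\sum_{t\le n}\log\frac{\|x_t\|}{D_t^-}+\log\frac{\operatorname{vol}\bar W_n}{\operatorname{vol}\bar W_0}-nm\log\mu.$$

All terms in both sums are nonnegative. Since $x_t$ is independent of the $(m+k)$-dimensional space $V_{t-1}$, each term of the right-hand sum has mean at most $C/d$. Also $\mathbb E|\log\operatorname{vol}\bar W_0|\le C$, and $\operatorname{vol}\bar W_n\le K^m$ on $\mathcal E$. Using $\Pr(\|x_t\|<\sqrt d/2)\le e^{-cd}$, we obtain

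$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{t:D_t^+<\sqrt d/4\}\big]\le Cn/d.$$

Let $s_q$ be the signal at step $q$ of the original run. Since $w_q\in V_q$, we have $\operatorname{dist}(w_{q-1},V_q)=|s_q|D_q^+/(\mu d)$. Thus $q$ is active if $|s_q|\ge1/K$ and $D_q^+\ge\sqrt d/4$.

The number of designated slots with $|s_q|\ge1/K$ differs from the sum of the conditional probabilities by a martingale of $L^2$ norm at most $\sqrt n$. On $\mathcal E$, each conditional probability is at least $1/4$ by (3). The expected total number of active designated slots on $\mathcal E$ is therefore at least

$$\frac{n_0R}{4K}-\sqrt n-\frac{Cn}d\ge\frac{n_0R}{5K}.\qquad∎$$

### B.2 The retrained signals span many dimensions

Fix a block and $t\in J$. For $q\in I$, let $g_q$ be the signal function of $\theta^q_{t-1}$ if that state is regular, and zero otherwise. Regard $g_q$ as an element of $L^2$ of a fresh pair $(x,\omega)$. Let $\Sigma_t=(\langle g_q,g_j\rangle)_{q,j\in I}$.

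**Lemma B.2.** On $\mathcal E$, outside an event of probability at most $e^{-c\sqrt d}$,

$$\operatorname{tr}\Sigma_t^{1/2}\ge c\,\#\{q\in I:q\text{ active}\}.$$

*Proof.* We omit the time index $t-1$ from the retrained states.

*Step 1: separating directions.* Put $\Lambda=d^{1/5}$. We construct subspaces $E_q\subseteq T^\perp$ of dimension at most $m+1$, in decreasing order of $q\in I$. Let $\mathcal B_q$ be the union of the Gram–Schmidt bases of the spaces $E_j$ with $j>q$, and set

$$\mathcal C_q=T+\Lambda\operatorname{conv}(\{0\}\cup\pm\mathcal B_q).$$

Call $q$ *exposed* if $\theta^q$ is regular and $\operatorname{dist}(w^q,\mathcal C_q)>\rho/2$. In that case let $v_q$ be the unit vector pointing from the nearest point of $\mathcal C_q$ to $w^q$, and put $E_q=\operatorname{span}[v_q,\bar W^q]$. Otherwise put $E_q=\{0\}$.

For exposed $q$, convexity gives

$$K\ge v_q^\top w^q\ge\rho/2+\sup_{u\in\mathcal C_q}v_q^\top u.$$

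Consequently,

$$v_q\perp T,\qquad v_q^\top w^q\ge\rho/2,\qquad\|P_{E_j}v_q\|\le\sqrt{m+1}\,K/\Lambda\quad(j>q).\tag{7}$$

Every run $j>q$ agrees with the original run through time $q$. Hence $\mathcal B_q$ is determined by $\theta_q$ and the records after $q$.

Apply Maurey's lemma with $\lceil16\Lambda^2/\rho^2\rceil$ terms, and take a $\rho/4$-net of the radius-$K$ ball in $T$. This produces a list of at most $\exp(Cd^{2/5}\log d)$ points, determined by the same variables. If $\theta^q$ is regular and $q$ is not exposed, then $w^q$ is within $\rho$ of a listed point.

By the symmetry principle, $\theta^q_q=\theta_{q-1}$ is hidden outside $V_q$ given $\theta_q$. Also $d\le t-1-q\le3d$. Lemma A.3 with $\beta=1/(4K\sqrt d)$ gives

$$\Pr(\mathcal E,\ q\text{ active but not exposed})\le Cd\exp\big(Cd^{2/5}\log d-c\sqrt d\big).$$

After a union bound over $q$, it suffices to prove $\operatorname{tr}\Sigma_t^{1/2}\ge c\,\#\{q\text{ exposed}\}$. We now hold all states fixed.

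*Step 2: each exposed signal has a high-degree part.* Expand functions in Hermite polynomials of $\bar x$, with coefficients depending on $(P_Tx,\omega)$. Let $\Pi_{\le D}$ project onto total degree at most $D$. For a unit vector $v\perp T$, let $\Pi_v$ project onto degree at least six in the coordinate $v^\top x$. These projections commute.

For exposed $q$, put $\xi=v_q^\top x$ and write $(w^q)^\top x=(v_q^\top w^q)\xi+\zeta$. The variable $\zeta$ is independent of $\xi$ and has variance at most $K^2$. Fix all coordinates other than $\xi$, and fix $\omega$, with $|\zeta|\le3K$. By (R2) and (7), $g_q$ vanishes for $\xi\le-6K/\rho$.

Let $p$ be the projection of this function of $\xi$ onto polynomials of degree at most five. Equivalence of norms on that six-dimensional space gives

$$\|g_q-p\|\ge\|p\,\mathbf 1\{\xi\le-6K/\rho\}\|\ge c\|p\|,$$

and hence $\|g_q-p\|\ge c\|g_q\|$. Integrate over the fixed variables. By (3) and Chebyshev's inequality,

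$$\|\Pi_{v_q}g_q\|^2\ge c\,\mathbb E\big[g_q^2\mathbf 1\{|\zeta|\le3K\}\big]\ge cK^{-2}\big(\tfrac14-\tfrac19\big).\tag{8}$$

*Step 3: truncation at constant degree.* For $0<\eta\le1$, let $x'=P_Tx+\bar x\cos\eta+\widetilde x\sin\eta$, where $\widetilde x$ is an independent copy of $\bar x$. With the same $\omega$, the label is unchanged. Given $(P_Tx,\omega)$, any affine function has different signs at $x$ and $x'$ with probability at most $C\eta$. Conditions (R1) and (R3) therefore imply

$$\mathbb E\big(g_q(x,\omega)-g_q(x',\omega)\big)^2\le C\eta.$$

The left side equals $2\sum_i(1-\cos^i\eta)\|g_{q,i}\|^2$, where $g_{q,i}$ is the part of total degree $i$. Taking $\eta=D^{-1/2}$ gives $\|g_q-\Pi_{\le D}g_q\|^2\le CD^{-1/2}$.

Fix a large constant $D$, and let $\psi_q$ be $\Pi_{v_q}\Pi_{\le D}g_q$ scaled to unit norm. By (8),

$$\langle g_q,\psi_q\rangle\ge c.\tag{9}$$

*Step 4: near-orthogonality.* The function $\psi_j$ is a polynomial of degree at most $D$ in $P_{E_j}x$. For every such polynomial $p$, Hermite differentiation gives

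$$\|\partial_vp\|\le\sqrt D\,\|P_{E_j}v\|\,\|p\|,\qquad\|\Pi_vp\|\le\|\partial_v^6p\|.$$

The derivative is again such a polynomial. For exposed $q<j$, (7) therefore yields

$$|\langle\psi_q,\psi_j\rangle|\le\|\Pi_{v_q}\psi_j\|\le C\Lambda^{-6}=Cd^{-6/5}.$$

There are at most $d$ functions $\psi_q$, so their Gram matrix has norm at most two.

Let $F,\Psi:\mathbb R^I\to L^2$ have columns $g_q$ and $\psi_q$, with $\psi_q=0$ for unexposed $q$. By (9),

$$\operatorname{tr}\Sigma_t^{1/2}=\|F\|_*\ge\operatorname{tr}(\Psi^*F)/\sqrt2\ge c\,\#\{q\text{ exposed}\}.\qquad∎$$

### B.3 The retrained weights span many dimensions

For a block $(t_0,\tau]$, put

$$V^\circ=T+\operatorname{span}W_{t_0}+\operatorname{span}\{x_q:q\in I\},$$

and let $\mathbf w_t$ be the $d\times R$ matrix with columns $w^q_t$, $q\in I$.

**Lemma B.3.** For a sufficiently small constant $\kappa$, there is $c_0\in(0,1]$ such that

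$$\operatorname{avg}\mathbb E\big[\mathbf 1_{\mathcal E}\|P_{V^\circ}^\perp\mathbf w_\tau\|_*\big]\ge c_0R.$$

*Proof.* Let $\Gamma$ be the $L\times R$ matrix whose row $t\in J$ evaluates the functions $g_q$ for step $t$ at $(x_t,\omega_t)$. This row has norm at most $K\sqrt R$ and conditional second moment $\Sigma_t$. Thus $\Delta=\Gamma^\top\Gamma-\sum_{t\in J}\Sigma_t$ is a sum of martingale differences, and $\mathbb E\|\Delta\|_F^2\le LK^4R^2$. Hölder's and Jensen's inequalities give

$$\mathbb E\operatorname{tr}|\Delta|^{1/2}\le R^{3/4}(LK^4R^2)^{1/4}=K(R/L)^{1/4}R\sqrt L.$$

On positive semidefinite matrices, $A\mapsto\operatorname{tr}A^{1/2}$ is concave, monotone, and subadditive. Hence

$$L^{-1/2}\sum_{t\in J}\operatorname{tr}\Sigma_t^{1/2}\le\operatorname{tr}\Big(\sum_{t\in J}\Sigma_t\Big)^{1/2}\le\|\Gamma\|_*+\operatorname{tr}|\Delta|^{1/2}.$$

Lemmas B.1 and B.2 now imply

$$\operatorname{avg}\mathbb E[\mathbf 1_{\mathcal E}\|\Gamma\|_*]\ge\big(c-K(R/L)^{1/4}\big)R\sqrt L.$$

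Fix $\kappa$ so that the bracket is at least $c/2$.

Let $X$ have columns $x_t$, $t\in J$. On $\mathcal E$,

$$\mathbf w_\tau=\mu^L\mathbf w_{\tau-L}-d^{-1}X\operatorname{diag}(\mu^{\tau-t})\,\Gamma.$$

Let $P$ project onto the orthogonal complement of $V^\circ+\operatorname{span}\mathbf w_{\tau-L}$. It is independent of $X$ and has rank at least $3d/4$. The smallest singular value of $PX$ is therefore at least $\sqrt d/3$, except with probability $e^{-cd}$. Since $\mu^L\ge c$, on $\mathcal E$ and outside this exception,

$$\|P_{V^\circ}^\perp\mathbf w_\tau\|_*\ge\|P\mathbf w_\tau\|_*\ge c\,d^{-1/2}\|\Gamma\|_*.$$

The exception contributes negligibly because $\|\Gamma\|_*\le KR\sqrt L$. ∎

### B.4 From dimensions to bits

*Sampling requests.* Put $r=\lfloor\kappa'd\rfloor$, with the constant $\kappa'>0$ so small that $K\sqrt{mr/R}\le c_0/2$. In each block, draw $q_1,\dots,q_r$ uniformly from $I$, independently of each other and of everything else. Index the $N=n_0r$ sampled requests by pairs $e=(\text{block},i)$, and note that $cn\le N\le n$. Order them with later blocks first, and by increasing $i$ within a block.

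For $e=(\text{block},i)$, define

$$V_e=V^\circ+\operatorname{span}W_\tau+\sum_{j<i}\operatorname{span}W_\tau^{q_j}.$$

This space has dimension at most $d/2$, and it exceeds $V^\circ$ by at most $mr$ dimensions. On $\mathcal E$, therefore,

$$\|P_{V^\circ}^\perp\mathbf w_\tau\|_*\le K\sqrt{mrR}+\sum_{q\in I}\operatorname{dist}(w^q_\tau,V_e).$$

The index $q_i$ is uniform and independent of the training runs and $V_e$. By Lemma B.3, the mean over $e$ of $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{dist}(w_\tau^{q_i},V_e)]$ is at least $c_0/2$.

Let $H_e$ be the event that this distance is at least $c_0/4$ and run $q_i$ is regular on $[\tau,n]$. The distance is at most $K$ on $\mathcal E$, so

$$\frac1N\sum_e\Pr(H_e)\ge\frac{c_0}{4K}.\tag{10}$$

*Conditioning.* Let $\mathcal G_e$ be generated by two groups of variables:

- all sampled requests, the shared randomness, $\theta_0$, and the records through time $t_0+R$;
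- the states $\theta_\tau$ and $\theta_\tau^{q_j}$ for $j<i$.

Condition on the first group. At time $t_0+R$, the first-layer weights of the original run and of every run $q\in I$ lie in $V^\circ$. Rotate the inputs in $(t_0+R,\tau]$ by a map fixing $V^\circ$ pointwise. This preserves the law of the records and rotates all these runs at time $\tau$. By the symmetry principle, $\theta_\tau^{q_i}$ is hidden outside $V_e$ given $\mathcal G_e$.

Let $\mathcal F_e$ be generated by $\mathcal G_e$ and all records after $\tau$. Since $n-\tau\ge d$, Lemma A.3 gives

$$\mathbb E\sup_u\Pr\big(H_e,\ \|w_n^{q_i}-u\|\le\rho\mid\mathcal F_e\big)\le Cne^{-cd}\le e^{-c_3d},\tag{11}$$

provided the constant in the hypothesis $n\le e^{cd}$ is small enough.

Let $\mathcal S$ consist of the sampled requests, the shared randomness, $\theta_0$, $\theta_n$, the checkpoints, and the records in all sets $I$. It includes the decoder's side information for every sampled request. Both $\mathcal S$ and all targets preceding $e$ are $\mathcal F_e$-measurable. Indeed, targets from later blocks are determined by $\theta_\tau$ and later records. Preceding targets from the same block are determined by the states $\theta_\tau^{q_j}$ and later records.

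*Entropy of the targets.* Let $Y_e$ be the projection of $w_n^{q_i}$ onto the ball of radius $K$. On $H_e$ the projection changes nothing. Put

$$\widetilde Y_e=Y_e+\Xi_e,\qquad\Xi_e\sim\mathcal N(0,\sigma^2I_d/d),\qquad\sigma=\rho/2,$$

with independent noises. Write $h$ for differential entropy and $h_0=h(\Xi_e)$. Then

$$h(\widetilde Y_e\mid\mathcal F_e)-h_0=I(Y_e,\mathbf 1_{H_e};\widetilde Y_e\mid\mathcal F_e).$$

The right side is the relative entropy between the true joint law and the law under which $(Y_e,\mathbf 1_{H_e})$ and $\widetilde Y_e$ are conditionally independent given $\mathcal F_e$.

Consider the event $H_e\cap\{\|Y_e-\widetilde Y_e\|\le\rho\}$. Under the first law its probability is at least $\frac34\Pr(H_e)$, by Markov's inequality. Under the second it is at most $e^{-c_3d}$, by (11). Data processing for this event gives

$$h(\widetilde Y_e\mid\mathcal F_e)\ge h_0+\tfrac34c_3d\Pr(H_e)-\log2.$$

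The preceding noisy targets are functions of $\mathcal F_e$ and independent noise. The chain rule and (10) therefore give

$$h\big((\widetilde Y_e)_e\mid\mathcal S\big)\ge\sum_eh(\widetilde Y_e\mid\mathcal F_e)\ge N(h_0+c_4d).\tag{12}$$

*Entropy left by a protocol.* Take an $\varepsilon$-accurate protocol. Let $\widehat Y_e$ be its output for request $e$, projected onto the same ball, and put $D_e=\mathbb E\|Y_e-\widehat Y_e\|^2$. The sets $I$ contain at least a $\kappa/8$ fraction of all requests, so

$$\frac1N\sum_eD_e\le\varepsilon^2+32K^2\varepsilon/\kappa.$$

The cache and the $N$ updates take at most $2^{M+NB}$ values. Together with $\mathcal S$, they determine every $\widehat Y_e$. Also $\mathbb E\|\widetilde Y_e-\widehat Y_e\|^2=\sigma^2+D_e$. The Gaussian maximum-entropy bound yields

$$h\big((\widetilde Y_e)_e\mid\mathcal S\big)\le(M+NB)\log2+\sum_e\Big(h_0+\frac{dD_e}{2\sigma^2}\Big).\tag{13}$$

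Choose $\varepsilon=\varepsilon_1$ so small that $N^{-1}\sum_eD_e\le c_4\sigma^2$. Comparing (12) and (13) gives $(M+NB)\log2\ge c_4Nd/2$. Since $cn\le N\le n$, Theorem 3.2 follows. ∎

## Appendix C. Proofs of the two-layer results

### C.1 Proof of Theorem 4.1

*Bounded weights.* The signals are

$$G_j=-\frac{\gamma\,y\,a_j\mathbf 1\{w_j^\top x>0\}}{1+e^{yf(x)}},\qquad|G_j|\le2\gamma.$$

Partition the slots into consecutive groups of $d$, allowing a shorter last group. Except with probability $Cne^{-cd}$, every group's input matrix has operator norm at most $3\sqrt d$, and every initial unit has norm in $[1/2,2]$.

Unroll (2) on this event. Each group contributes at most $6\gamma$ to the norm of a unit, and that contribution shrinks by a factor at most $e^{-\lambda/2}$ per subsequent complete group. Thus every unit in every run has norm at most a constant $K_0$.

*Live units.* Suppose all norms are at most $K_0$ and $w_j\ne0$. Given $w_j^\top x/\|w_j\|=u\in(0,1)$, the mean of $|f(x)|$ is at most $4mK_0$. With conditional probability at least $3/4$, therefore,

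$$|G_j|\ge g_0:=\frac{\gamma}{2(1+e^{16mK_0})}.$$

This verifies (R2). Condition (R3) holds with the coordinate functions on $\mathbb R^m$.

For the lower norm bound, apply Lemma A.1 to the single column $\mu w$, where $w$ is any unit and $s$ is its signal. The norm stays positive almost surely, and whenever $\|x_\perp\|^2\ge d/2$,

$$\|w_t\|^2\ge e^{-(4\lambda+4\|x_\parallel\|^2)/d}\Big(\|w_{t-1}\|^2+\frac{s^2}{4d}\Big).$$

Consider $d$ consecutive performed steps. Except with probability $e^{-cd}$, the condition on $x_\perp$ holds throughout and the product of the exponential factors is at least $c$. By Azuma's inequality, the probability that the upper norm bound holds while fewer than $d/8$ steps have $|s|\ge g_0$ is at most $e^{-cd}$.

Outside these exceptions, the norm at the end of the stretch is at least $c$. During the first $d$ steps, the initial norm gives the same conclusion. Take a union bound over units, runs, and times. For a suitable $K$ and $n\le e^{cd}$, every unit satisfies (R1)–(R3) in every run with probability at least $1-e^{-cd}$. Theorem 3.2 now proves (a) for accurate protocols.

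*Predictions.* Let $\mathcal N$ be the set of networks with $1/K\le\|w_j\|\le K$ and $1/2\le|a_j|\le2$. Let $\mathcal N_*\subseteq\mathcal N$ also require $\operatorname{vol}([w_1,w_j])\ge\alpha$ for all $j>1$. The initial areas exceed $1/2$ except with probability $e^{-cd}$. Lemma A.2, applied to pairs of units over the $n-1$ performed steps of run $q$, gives $\Pr(f^q\notin\mathcal N_*)\le e^{-cd}$.

Put $\mathsf d(f,f')=\mathbb E_x\min\{|f(x)-f'(x)|,1\}$ and $\eta=\varepsilon_1/2$. We claim that there is $\delta_0>0$, independent of $d$, such that

$$f\in\mathcal N_*,\ \ f'\in\mathcal N,\ \ \mathsf d(f,f')<\delta_0\quad\Longrightarrow\quad\min_j\operatorname{dist}(w_1,\operatorname{span}w'_j)<\eta.\tag{14}$$

By rotational invariance, we may place all $2m$ weight vectors in $\mathbb R^{2m}$. The parameter pairs violating the conclusion form a compact set on which $\mathsf d$ is continuous. For such a pair, $w_1$ is parallel to none of the other $2m-1$ vectors. At a generic point of $w_1^\perp$, the function $f'$ is differentiable and $f$ is not. Thus $\mathsf d(f,f')>0$, and compactness proves (14).

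An $\varepsilon$-predictive protocol has $\mathbb E\,\mathsf d(\widehat f,f^q)\le2\varepsilon$. Let the decoder choose $f'\in\mathcal N$ nearest to $\widehat f$. With probability at least $1-\sqrt{2\varepsilon}-e^{-cd}$, we have $f^q\in\mathcal N_*$ and $\mathsf d(f^q,f')\le2\sqrt{2\varepsilon}$.

For small $\varepsilon$, (14) then gives an index $j$ and a scalar $|b|\le K^2$ with $\|w_n^q-bw'_j\|<\eta$. The encoder can simulate the decoder. It appends $j$ and the value of $b$ rounded to a grid of spacing $\eta/K$, using $O(1)$ bits. The resulting protocol is $\varepsilon_1$-accurate. Theorem 3.2 gives $M+n(B+O(1))\ge cnd$, which completes (a).

*Achievability.* Except with probability $e^{-cd}$, all retrained parameter vectors lie in a ball of constant radius in $\mathbb R^{m(d+1)}$. A $c\varepsilon^2$-net of that ball has indices of at most $Cd\log(1/\varepsilon)$ bits. On the ball, $\mathbb E_x|f(x)-f'(x)|$ is at most $C$ times the parameter distance. By Markov's inequality, the nearest net point meets both error requirements. Cache up to $\lfloor M/n\rfloor$ bits of each of the $n$ indices, and send the rest of the requested index. This proves (b). ∎

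### C.2 Proof of Proposition 4.2

With softplus, $G$ is bounded and $\ell$-Lipschitz in the preactivations, where $\ell\le C\gamma$. For $\Delta_t=W_t^q-W_t$ and $t>q$,

$$\|\Delta_t\|_F^2\le\mu^2\|\Delta_{t-1}\|_F^2+\Big(\frac{2\ell}d+\frac{\ell^2\|x_t\|^2}{d^2}\Big)\|\Delta_{t-1}^\top x_t\|^2.$$

The conditional expectation of the right side is

$$\Big(\mu^2+\frac{2\ell}d+\frac{\ell^2(d+2)}{d^2}\Big)\|\Delta_{t-1}\|_F^2.$$

The factor is at most one when $2\ell+\ell^2<2\lambda$ and $d$ is large.

Unrolling (2) and using Minkowski's inequality gives $\mathbb E\|W_t\|_F^2\le Cd$ for all $t$. Since $\Delta_q=(\lambda W_{q-1}+x_qG^\top)/d$, we have $\mathbb E\|\Delta_q\|_F^2\le C/d$. The same bound therefore holds at time $n$, and Markov's inequality gives the final assertion. ∎
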